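# Two-layer least-squares gradient flow with trained directions: generic uniqueness, small-step limit and implicit bias

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Context & motivation · 2 Gradient flow with trained directions · 3 Application: the small-step limit of training · 4 Ablations and consistency · 5 Conclusion · References · A Technical lemmas

## 1 Context & motivation

Theorems on the implicit bias of ReLU networks usually concern "the" gradient flow, as a stand-in for gradient descent with small steps. On a finite training set the loss is not differentiable, so this flow is a differential inclusion and may have several solutions. Approximation theory only says that the limit points of (stochastic) gradient descent are among them [Benaïm et al., 2005; Davis et al., 2020]. Without uniqueness, the data and the initialization need not determine the learned predictor.

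### 1.1 Implicit bias and well-defined flows

[Robin, 2021] obtains the implicit bias and convergence speed of a two-layer network whose first-layer directions are fixed. That analysis rests on a *Lorentz cone condition* (Lemma A.2 there): the flow is unique if each neuron's incoming weight is at least as large as its outgoing weight. The report names the fixed directions as a main limitation.

When directions are trained, a neuron can reach the hyperplane orthogonal to a training input, which we call a *kink*. Kinks capture neurons in finite time and make them slide [Filippov, 1988; Williams et al., 2019]. Open sets of initializations are thus crushed onto sets of lower dimension. The fact that the bad points form a null set therefore says nothing about a random initialization.

The positive results we know require inputs with a density [Wojtowytsch, 2020; Eberle et al., 2021], or special data, such as orthogonal [Boursier et al., 2022] or orthogonally separable inputs [Lyu et al., 2021]. Otherwise uniqueness is assumed, as in the "non-branching" assumption of [Lyu et al., 2021] and in [Kumar and Haupt, 2024], or one argues about all solutions at once [Boursier and Flammarion, 2025]. Examples of branching appear in [E and Wojtowytsch, 2020, App. B] and [Lyu et al., 2021, App. I].

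### 1.2 Choice of focus

We determine where the flow with trained directions can branch. The inputs are only assumed to be in general position, and the labels, width, initialization scale and time horizon are arbitrary. In exchange, we add an arbitrarily small random analytic perturbation to the loss or to the labels, in the spirit of the Kupka–Smale theorem and of prevalence [Hunt et al., 1992].

Theorem (2.7) shows that the flow is then almost surely unique until one of three explicit events occurs. For the leaky ReLU, and for the ReLU in input dimension two, this yields the following (Theorem (3.1)).

- With **two or more outputs**, the Lorentz cone condition makes the flow unique for all times. If there are fewer samples than input dimensions, the same holds for almost every initialization.
- With **one output**, the flow is unique for all times on the boundary of the cone, that is, for balanced initializations. This fails in the interior of the cone.
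- Gradient descent and stochastic gradient descent converge to this unique flow as the step sizes vanish.

To our knowledge, no global uniqueness theorem for such networks on general finite data was available. For the unperturbed square loss we obtain uniqueness up to an explicit list of coincidences. We do not prove that random data alone avoid them.

## 2 Gradient flow with trained directions

Let $x_1,\dots,x_n\in\mathbb R^d$ have Gram matrix $G$, and let $y\in\mathbb R^{np}$ collect the labels $y_i\in\mathbb R^p$. We assume **general position**: every minor of $G$ of order at most $d$ is nonzero. This holds for almost all inputs (Lemma (A.1)). It implies that a nonzero vector is orthogonal to at most $d-1$ inputs, and that these inputs are linearly independent.

Fix $\gamma\in[0,1)$ and let $\sigma(z)=\max(z,\gamma z)$, with subdifferential $\partial\sigma$. The parameters are $\theta=(w_j,b_j)_{j\in[m]}\in(\mathbb R^d\times\mathbb R^p)^m$, and the predictions are
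$$N_i(\theta)=\sum_j b_j\,\sigma(z_{ij}),\qquad z_{ij}=w_j\cdot x_i .$$
We fix an initialization $\theta_0$ at which all $z_{ij}$ are nonzero.

The residuals are $r=R_\xi(t,N(\theta))$. Here $\xi=(\xi_k)_{k\ge1}$ has independent coordinates uniform on $[-1,1]$, the amplitude $\varepsilon\in(0,1]$ is arbitrary, and $R_\xi$ follows one of two models.

**(P1) Random loss.** We take $R_\xi=-\nabla\mathcal L_\xi$, where $(\omega_k,\vartheta_k)$ enumerates $\mathbb Q^{np}\times\{0,\pi/2\}$ and
$$\mathcal L_\xi(f)=\tfrac12|f-y|^2+\varepsilon\sum_k\xi_k2^{-k}e^{-|\omega_k|^2}\cos(\omega_k\cdot f+\vartheta_k).$$

**(P2) Square loss with fading label noise.** We take $R_\xi(t,f)=y(t)-f$, where $(\omega_k,\vartheta_k,l_k)$ enumerates $\mathbb Q\times\{0,\pi/2\}\times[np]$, the $\mathbf e_l$ are the coordinate vectors, and
$$y(t)=y+\varepsilon e^{-t}\sum_k\xi_k2^{-k}e^{-\omega_k^2}\cos(\omega_kt+\vartheta_k)\,\mathbf e_{l_k}.$$

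Both fields are analytic, $\mathcal L_\xi$ is strongly convex, and $\xi=0$ gives the plain square loss. Sections 2.1 and 2.2 hold for every $\xi$.

Write $c_{ij}=b_j\cdot r_i$. Given slopes $s\in[\gamma,1]^{n\times m}$, let $V(t,\theta,s)$ be the vector field
$$\dot w_j=\sum_i s_{ij}c_{ij}x_i,\qquad \dot b_j=\sum_i\sigma(z_{ij})\,r_i. \tag{1}$$
It is locally Lipschitz, and has the form $A(\theta,s)r$ for a matrix $A$. The next definition covers both exact and approximate solutions.

**Definition 2.1.** *For $\delta\ge0$, a $\delta$-flow is an absolutely continuous curve $\tilde\theta$ with $|\tilde\theta(0)-\theta_0|\le\delta$ such that, for some measurable $\hat z,\hat s,e$,*
$$\dot{\tilde\theta}=V(t,\tilde\theta,\hat s)+e\ \text{ a.e.},\qquad \hat s_{ij}\in\partial\sigma(\hat z_{ij}),\qquad|\hat z_{ij}-\tilde z_{ij}|\le\delta^2,\qquad\int|e|\le\delta .$$
*If $\gamma=0$ and $\hat z_{ij}(t)\le0$ for all $i$, neuron $j$ is dead from time $t$ on, and we require its slopes to be zero afterwards. A flow is a $0$-flow.*

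The rule for dead neurons is the usual one. Gradient descent obeys it with the convention $\sigma'(0)=0$. Apart from this rule, flows are exactly the Clarke subgradient trajectories as long as no $w_j$ vanishes. They exist for all times (Lemma (A.2)).

We often use that an absolutely continuous function has derivative zero almost everywhere on its zero set. In particular $\frac{\mathrm d}{\mathrm dt}\sigma(z_{ij})=s_{ij}\dot z_{ij}$ along a flow, so almost everywhere
$$\tfrac{\mathrm d}{\mathrm dt}N(\theta)=A^\top\dot\theta,\qquad r\cdot\tfrac{\mathrm d}{\mathrm dt}N(\theta)=|\dot\theta|^2. \tag{2}$$

### 2.1 Stability of regular trajectories

Let $Z_j(t)=\{i:z_{ij}(t)=0\}$. A kink $i\in Z_j(t)$ is *convex* if $c_{ij}(t)<0$.

**Definition 2.2.** *A time $t$ is regular for a flow if every neuron $j$ that has not died strictly before $t$ has $w_j(t)\ne0$ and satisfies one of the following.*

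- *All kinks in $Z_j(t)$ are convex.*
- *(Crossing.) Exactly one $k\in Z_j(t)$ is not convex, and $w_j$ has a left derivative $v$ at $t$ with $v\cdot x_k\neq0$ and $v\cdot x_i=0$ for all $i\in Z_j(t)\setminus\{k\}$.*

A crossing can knock the neuron off the kinks along which it was sliding, which changes its velocity again. We first show that this cannot send it back.

**Lemma 2.3 (Crossings are completed).** *Suppose neuron $j$ of a flow $\theta$ has a crossing at time $T$. There exist $K,\tau>0$ such that every $\delta$-flow with $|\tilde\theta(T)-\theta(T)|\le\delta$ satisfies*
$$(v\cdot x_k)\,\hat z_{kj}(t)>0\qquad\text{whenever } K\delta<t-T\le\tau .$$

*Proof.* Drop the index $j$, and evaluate $c_i$ and $Z$ at time $T$. Averaging (1) over $[T-h,T]$ and letting $h\to0$ along a subsequence gives $v=\sum_i\bar s_ic_ix_i$ with $\bar s_i\in[\gamma,1]$. For $i\notin Z$, $\bar s_i$ is the slope at $z_i(T)$. For $i=k$, it is the slope on the incoming side.

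If the claim fails, there are $\delta$-flows and times $T+h$ violating it, with $h\to0$ and $\delta/h\to0$. Along a subsequence, the curves $t\mapsto(\tilde w(T+ht)-w(T))/h$ converge uniformly on $[0,1]$, and their slopes converge weakly. The limit $u$ satisfies
$$u(0)=0,\qquad\dot u=\sum_is_ic_ix_i,\qquad(v\cdot x_k)(u(1)\cdot x_k)\le0,$$
with $s_i=\bar s_i$ for $i\notin Z$ and $s_i\in\partial\sigma(u\cdot x_i)$ for $i\in Z$. Define
$$g(u)=\sum_{i\notin Z}c_i\bar s_i\,u\cdot x_i+\sum_{i\in Z}c_i\,\sigma(u\cdot x_i).$$
Then $\frac{\mathrm d}{\mathrm dt}g(u)=|\dot u|^2$.

At a convex kink, $c_i\sigma(z)\le c_i\bar s_iz$ for every $z$. At the kink $k$, equality holds for $z=u(1)\cdot x_k$, which lies on the closed incoming side. Hence $g(u(1))\le v\cdot u(1)$. Moreover, $v$ is orthogonal to the inputs of the convex kinks and $c_k\ge0$, so
$$v\cdot(\dot u-v)=c_k(s_k-\bar s_k)\,v\cdot x_k\ge0 .$$
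It follows that
$$\int_0^1|\dot u-v|^2=g(u(1))-v\cdot u(1)-\int_0^1v\cdot(\dot u-v)\le0 .$$
Thus $u(1)=v$, which contradicts $(v\cdot x_k)(u(1)\cdot x_k)\le0$. □

**Theorem 2.4 (Stability).** *Suppose all times in $[0,T]$ are regular for a flow $\theta$. There exist $C,\delta_0>0$ such that every $\delta$-flow with $\delta\le\delta_0$ satisfies $|\tilde\theta(t)-\theta(t)|\le C\delta$ at every $t\le T$ in its domain. In particular, $\theta$ is the only flow on $[0,T]$.*

Convex kinks are handled by the classical one-sided Lipschitz estimate [Filippov, 1988]. Crossings and deaths each take a time $O(\delta)$.

*Proof.* A flow is a $\delta$-flow for every $\delta$, so we may assume $\delta>0$. Let $D=|\tilde\theta-\theta|$. While $D\le1$,
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}D^2\le CD^2+D|e|+\sum_{i,j}c_{ij}(\hat s_{ij}-s_{ij})(\tilde z_{ij}-z_{ij}).$$
Since $\partial\sigma$ is monotone, a term with $c_{ij}\le0$ is at most $C\delta^2$. So whenever each pair $(i,j)$ has $c_{ij}\le0$ or $\hat s_{ij}=s_{ij}$,
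$$\tfrac{\mathrm d}{\mathrm dt}\sqrt{D^2+\delta^2}\le C\sqrt{D^2+\delta^2}+|e|. \tag{3}$$

Let $T_0$ be the supremum of the times $T'$ for which two properties hold for all small $\delta$:

- $D=O(\delta)$ on $[0,T']$;
- each neuron of $\theta$ that dies before $T'$ is dead in $\tilde\theta$ at most $O(\delta)$ later.

Suppose $T_0\le T$. Choose $\tau$ so small that Lemma (2.3) applies to each crossing at $T_0$, and that the following hold on $[T_0-\tau,T_0+\tau]\cap\mathbb R_+$. No neuron of $\theta$ dies except at $T_0$. The pre-activations that are nonzero at $T_0$ stay away from zero. The coefficients $c_{ij}$ of the kinks that are convex at $T_0$ stay negative. Each crossing satisfies $|z_{kj}(t)|\ge c(T_0-t)$ for $t\le T_0$, with $c>0$.

On this interval, neurons that died earlier have zero slopes in both curves. So, while $D$ is small, only the crossing pairs can violate the condition for (3). We treat three ranges of time.

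1. Up to time $T_0-C'\delta$, the slopes of the crossing pairs agree as long as $D\le C_1\delta$, provided $C'$ is large compared with $C_1$. Grönwall's lemma in (3) maintains this bound, with $C_1$ independent of $C'$.
2. On any interval $[T_0-C'\delta,T_0+C''\delta]$, both curves move by $O(\delta)$. In particular $D(T_0)=O(\delta)$.
3. For $C''$ large, Lemma (2.3), applied to both curves, shows that the slopes agree again on $[T_0+C''\delta,T_0+\tau]$. So (3) applies there.

Thus $D=O(\delta)$ up to $T_0+\tau$.

Now let neuron $j$ of $\theta$ die at $T_0$. It does not move afterwards, so by Lemma (2.3) it has no crossing at $T_0$. All its kinks are therefore convex. By linear independence, choose $q$ with $q\cdot x_i=1$ for all $i\in Z_j(T_0)$. While the neuron is alive in $\tilde\theta$, some $i\in Z_j(T_0)$ has $\hat s_{ij}=1$, and the slopes outside $Z_j(T_0)$ are zero. Hence $q\cdot\dot{\tilde w}_j\le-c+|q||e|$. But $\tilde w_j$ stays within $O(\delta)$ of the fixed point $w_j(T_0)$, so the neuron is dead by time $T_0+O(\delta)$.

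Both properties extend to $T_0+\tau$, a contradiction. □

### 2.2 The first irregular time

Time $0$ is regular. By continuity and Lemma (2.3) with $\delta=0$, every regular time is followed by an interval of regular times. A flow therefore has a first irregular time $T_*\in(0,\infty]$. By Theorem (2.4), all flows agree up to $T_*$, and they share the same $T_*$.

We call a finite $T_*$ **singular** if some neuron, alive before $T_*$, is in one of these situations at $T_*$.

- **(S1)** Its incoming weight $w_j$ vanishes.
- **(S2)** We have $p=1$, and $b_j$ vanishes while the neuron lies on a kink.
- **(S3)** We have $\gamma=0$, exactly one pre-activation of the neuron is positive on an interval $(T_*-\tau,T_*)$, and two of its pre-activations that are nonzero on this interval vanish at $T_*$.

Suppose that $T=T_*$ is finite and not singular. By Lemma (A.3), the signs of all $z_{ij}$ are constant on some $[t_0,T)$ with $t_0$ rational. Fix a neuron and drop its index. On this interval, let $I$ be the set of its zero pre-activations, and let $J$ be the set of $a\notin I$ with slope $s_a\ne0$. Let $P$ be the orthogonal projection onto $\{x_i:i\in I\}^\perp$. Since $\dot w=P\dot w$,
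$$\dot w=P\sum_{a\in J}s_ac_ax_a,\qquad\dot b=\sum_{a\in J}s_az_ar_a . \tag{4}$$
The neuron contributes $bs_az_a$ to $N_a$ for $a\in J$, and nothing to the other predictions. Taken over all neurons, (4) is an analytic ODE, which we call the *pattern equation*. It continues the trajectory analytically a little beyond $T$.

**Lemma 2.5 (Coincidences).** *If $T=T_*$ is finite and not singular, then for some neuron with $J\neq\emptyset$, one of the following maps $\Psi(\theta,r)\in\mathbb R^2$ vanishes at $T$.*

- *(C0) The first two coordinates of $b$. In this case $b(T)=0$.*
- *(C1) $\big(c_i,\ \sum_{a\in J}s_a(G_{II}^{-1}G_{Ia})_i\,c_a\big)$, for some $i\in I$.*
- *(C2) $\big(z_k,\ \sum_{a\in J}s_a(x_k\cdot Px_a)\,c_a\big)$, for some $k\notin I$.*
- *(C3) $(z_k,z_l)$, for distinct $k,l\notin I$. In this case $|J|\ge2$.*

*In cases (C1)–(C3), $b(T)\neq0$.*

*Proof.* Take a neuron violating Definition (2.2) at $T$. It lies on a kink at $T$. No crossing occurs in $(t_0,T)$, since the signs are constant, so $c_i<0$ there for all $i\in I$. Solving $\dot z_I=0$ in (1) gives
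$$s_ic_i=-\sum_{a\in J}s_a(G_{II}^{-1}G_{Ia})_i\,c_a\qquad(i\in I). \tag{5}$$
If $\gamma=0$, then $J\ne\emptyset$ because the neuron is alive. If $\gamma>0$, then $J=\emptyset$ would give $I=[n]$ and $c_i=0$ by (5). So $J\neq\emptyset$ in both cases.

If $b(T)=0$, then $p\ge2$ because (S2) is excluded. This is (C0). Assume from now on that $b(T)\ne0$.

If $c_i(T)=0$ for some $i\in I$, then (5) and $|s_i|\le1$ give (C1). Otherwise all kinks in $I$ are convex at $T$, so $Z(T)\setminus I$ is not empty.

If $Z(T)\setminus I=\{k\}$, the crossing condition can fail only through $\dot w(T^-)\cdot x_k=0$, which is (C2).

If $Z(T)\setminus I$ contains two indices $k,l$, we obtain (C3). Indeed $k,l\in J$ when $\gamma>0$, and $|J|\ge2$ when $\gamma=0$ because (S3) is excluded. □

### 2.3 Generic regularity

Each coincidence imposes two equations on a single time. We will destroy it by acting on the residuals just before $T$. This needs no information on how much of the initialization has been forgotten through sliding.

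For a continuous control $u(t)\in\mathbb R^{np}$, replace $R_\xi$ by $R_\xi+\alpha u(t)$ in the pattern equation started from $\theta(t_0)$. Let $D_u(t)\in\mathbb R^2$ be the derivative at $\alpha=0$ of the value of $\Psi$ at time $t$. It is continuous in $t$. The map $u\mapsto D_u(T)$ is linear, and bounded for the uniform norm on $[t_0,T]$.

**Lemma 2.6 (Controllability).** *In each case of Lemma (2.5), and for every $\tau\in(0,T-t_0)$, the map $u\mapsto D_u(T)$ sends the smooth controls vanishing on $[0,T-\tau]$ onto $\mathbb R^2$.*

*Proof.* Denote first variations by primes. Then $r'$ equals $u$ plus a linear function of $\theta'$. We may therefore prescribe a smooth $r'$ vanishing on $[0,T-\tau]$, solve for $\theta'$, and recover $u$.

With $r'$ prescribed, the neurons decouple. The pair $(w',b')$ of our neuron solves a linear ODE with bounded coefficients and forcing term
$$\Big(P\sum_{a\in J}s_a(b\cdot r'_a)x_a,\ \ \sum_{a\in J}s_az_ar'_a\Big). \tag{6}$$
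The range of our map is a subspace of $\mathbb R^2$, hence closed, so we may use limits of controls. We use two kinds.

- A *spike* is a bounded $r'$ whose support in $[0,T]$ shrinks to $T$. In the limit, $r'(T)$ is arbitrary and $(w',b')(T)=0$.
- An *impulse* is a Dirac mass at a time $t<T$. It gives $r'(T)=0$, and $(w',b')(T)$ equals (6) at time $t$ up to a relative error $O(T-t)$.

*Case (C0).* The functions $z_a$, $a\in J$, are analytic and not identically zero. Choose one with the lowest order of vanishing $q\ge0$ at $T$. By (4), $b(t)=O((T-t)^{q+1})$. For $\beta\in\mathbb R^p$, an impulse $\beta/(s_az_a(t))$ in $r'_a$ makes (6) equal to $(O(T-t),\beta)$. Letting $t\to T$ gives $b'(T)=\beta$.

In the other cases $b(T)\neq0$. Spikes then give arbitrary values to $(c_i'(T))_{i\in[n]}$. Impulses with $t\to T$ give $w'(T)=Px_a$ for any $a\in J$.

*Case (C1).* By Cramer's rule and general position, $(G_{II}^{-1}G_{Ia})_i\ne0$. Since $i\notin J$ and $J\neq\emptyset$, the two linear forms in $c$ are independent, and spikes suffice.

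For the last two cases we use the Schur complement identity. For $S,S'$ of equal size and disjoint from $I$,
$$\det(x_k\cdot Px_a)_{k\in S,\,a\in S'}=\pm\det G_{I\cup S,\,I\cup S'}\,/\det G_{II}.$$
This is nonzero when $I\cup S\subseteq Z(T)$, because $|Z(T)|\le d-1$.

*Case (C2).* Since $x_k\cdot Px_a\ne0$, spikes give $(0,1)$, and impulses give a vector with nonzero first coordinate.

*Case (C3).* Impulses give $(x_k\cdot Px_a,\ x_l\cdot Px_a)$. These vectors are independent for two distinct $a\in J$. □

**Theorem 2.7 (Classification of branching).** *Fix any inputs in general position, any labels and width, and any initialization off the kinks. Under (P1) or (P2), for almost every $\xi$, the time $T_*$ is infinite or singular. In particular, the flow is almost surely unique until one of (S1), (S2), (S3) occurs.*

*Proof.* Call $\xi$ *bad* if $T=T_*$ is finite and not singular. Fix a bad $\xi$, with its flow $\theta$, its time $t_0$, its sign pattern and its map $\Psi$. Continue $\theta$ past $T$ by the pattern equation, and let $f(t)$ be the corresponding predictions. For a finitely supported sequence $h$, write $R_{\xi+h}=R_\xi+\Phi_h$.

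*Step 1: a transverse direction.* Let $\Psi_0(t)$ be the value of $\Psi$ along $\theta$. It is analytic near $T$. Take orthonormal vectors $e_1,e_2$ with $e_1$ parallel to its first nonzero Taylor coefficient at $T$, or arbitrary if $\Psi_0\equiv0$. Then near $T$,
$$|\Psi_0(t)\cdot e_2|\le|\Psi_0(t)\cdot e_1|. \tag{7}$$
For small $\tau$, Lemma (2.6) gives a smooth $u$ vanishing on $[0,T-\tau]$ with $D_u(T)=e_2$.

*Step 2: realizing the control.* We claim that for every $\kappa>0$ there is a finitely supported rational $h$ with
$$|\Phi_h(t,f(t))-u(t)|\le\kappa\qquad\text{on }[0,T]. \tag{8}$$
Trigonometric polynomials with rational frequencies are $C^1$-dense on compact sets. This proves the claim under (P2). Under (P1), it suffices to find a smooth $\varphi$ near $f([0,T])$ with $\nabla\varphi(f(t))=u(t)$.

Under (P1) the pattern equation is autonomous. If $\dot\theta(T^-)$ were zero, $\theta$ would be constant on $[t_0,T]$, and $T$ would be regular like the preceding times. So by (2), $\mathcal L_\xi(f(t))$ is nonincreasing on $[0,T]$ and has negative derivative near $T$. We take $\tau$ in Step 1 so small that this derivative is negative on $[T-2\tau,T+\tau]\subset(t_0,\infty)$.

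For a point $g$ whose loss lies in the corresponding open range, let $t(g)$ be the time in this interval with $\mathcal L_\xi(f(t(g)))=\mathcal L_\xi(g)$. Set
$$\varphi(g)=u(t(g))\cdot\big(g-f(t(g))\big)+\int_0^{t(g)}u\cdot\dot f .$$
This function vanishes where $t(g)\le T-\tau$, so it extends smoothly by zero to higher values of the loss. Differentiating gives $\nabla\varphi(f(t))=u(t)$ on $[0,T]$, as required.

*Step 3: the coincidence disappears.* In this step, constants in $O(\cdot)$ do not depend on $h$ or $\kappa$, but how small $\alpha$ must be does.

Let $\theta^\alpha$ be any flow for $\xi+\alpha h$. It is an approximate flow for $\xi$, with error
$$|e|=O\big(|\alpha|\,|\Phi_h(t,N(\theta^\alpha))|\big)$$
as long as it stays within distance $1$ of $\theta$. Theorem (2.4) first shows that $\theta^\alpha\to\theta$ uniformly on $[0,t_0]$ as $\alpha\to0$. Since $u=0$ on that interval, (8) then gives $\int_0^{t_0}|e|=O(\kappa|\alpha|)$. A second application of the theorem gives
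$$\theta^\alpha(t_0)-\theta(t_0)=O(\kappa|\alpha|).$$

Run the pattern equation for $\xi+\alpha h$ from $\theta^\alpha(t_0)$, and let $\Psi_\alpha(t)$ be the resulting value of $\Psi$. Put $u_h(t)=\Phi_h(t,f(t))$. Smooth dependence on initial conditions and parameters yields, uniformly for $t$ near $T$,
$$\Psi_\alpha(t)=\Psi_0(t)+\alpha\big[D_{u_h}(t)+O(\kappa)+o(1)\big]\qquad(\alpha\to0).$$
By (8), $D_{u_h}(T)=e_2+O(\kappa)$.

Fix $\kappa$ small, then $h$, which is nonzero, and then rationals $t_1<T<t_2$ close to $T$. For $t\in[t_1,t_2]$ and small $\alpha$, the bracket is within $1/3$ of $e_2$. Its $e_2$-component therefore exceeds its $e_1$-component in absolute value. By (7), $\Psi_\alpha$ has no zero on $[t_1,t_2]$ for small $\alpha\ne0$.

*Step 4: counting.* Let $\nu$ range over the countably many choices of rationals $t_0<t_1<t_2$, a sign pattern and a map $\Psi$. Let $B_\nu$ be the set of $\xi$ for which some flow has that pattern on $[t_0,T')$ and has $\Psi=0$ at $T'$, for some $T'\in[t_1,t_2]$. For nonzero, finitely supported, rational $h$, let $B_{\nu,h}$ consist of the $\xi\in B_\nu$ that are isolated in $B_\nu\cap(\xi+\mathbb Rh)$. By Step 3, every bad $\xi$ belongs to some $B_{\nu,h}$.

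The set $B_\nu$ is a projection of a Borel set of triples $(\xi,\theta,T')$, so it is a Suslin set. The set $B_{\nu,h}$ is a difference of two Suslin sets, hence universally measurable. It meets every line parallel to $h$ in a countable set. Given the coordinates outside the support of $h$, the law of $\xi$ is uniform on a finite-dimensional cube. By Fubini's theorem each $B_{\nu,h}$ is null, and so is their countable union. □

## 3 Application: the small-step limit of training

Gradient descent is the recursion $\theta_{k+1}=\theta_k+\eta_kV(t_k,\theta_k,s_k)$, with slope $1$ at positive pre-activations and $\gamma$ elsewhere. The steps satisfy $0<\eta_k\le\eta$, and $t_k=\sum_{l<k}\eta_l\to\infty$. Stochastic gradient descent also multiplies each $r_i$ by a uniformly bounded random weight with conditional mean one. This covers independently drawn mini-batches of any size.

### 3.1 Lorentz cone condition for trained directions

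**Theorem 3.1.** *In the setting of Theorem (2.7), let $\gamma>0$ or $d\le2$. Suppose the initialization satisfies one of the following.*

- *(a) $p\ge2$, and $|b_j|\le|w_j|$ for all $j$.*
- *(b) $p\ge2$, and no $w_j$ lies in the span of the inputs.*
- *(c) $p=1$, and $|b_j|=|w_j|$ for all $j$.*

*Then for almost every $\xi$ there is exactly one flow on $\mathbb R_+$, and all times are regular. For every $T$, as $\eta\to0$,*
$$\max_{t_k\le T}|\theta_k-\theta(t_k)|=\begin{cases}O(\eta^{1/2})&\text{for gradient descent,}\\ O_{\mathbb P}(\eta^{1/4})&\text{for stochastic gradient descent.}\end{cases}$$
*If $\gamma=0$ and $d\ge3$, the same conclusions hold before the first event (S3).*

For independent, identically distributed Gaussian weights, the inequalities in (a) hold with high probability once $d$ is large compared with $p$ and $\log m$. The condition on the $w_j$ in (b) holds almost surely when $n<d$.

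*Proof.* Since $s_{ij}z_{ij}=\sigma(z_{ij})$, equation (1) gives $w_j\cdot\dot w_j=b_j\cdot\dot b_j$. So $|w_j|^2-|b_j|^2$ is conserved, as is well known [Du et al., 2018].

Under (a) or (c), it follows that $|\dot w_j|\le C|b_j|\le C|w_j|$, so $w_j$ never vanishes. Under (c), neither does $b_j$. Under (b), the component of $w_j$ orthogonal to the inputs is constant and nonzero. This excludes (S1) and (S2) in all three cases. Event (S3) requires $\gamma=0$ and a nonzero vector orthogonal to two inputs, hence $d\ge3$. By Theorem (2.7), $T_*=\infty$ almost surely, unless $\gamma=0$, $d\ge3$ and (S3) occurs at $T_*$.

For the discrete algorithms, stop the iterates when $|\theta_k-\theta(t_k)|$ first exceeds $1$. Let $M_k$ be the accumulated sampling noise, which is zero for gradient descent. Doob's inequality gives $\mathbb E\max_{t_k\le T}|M_k|^2=O(\eta)$.

Let $\tilde\theta$ interpolate $\theta_k-M_k$ linearly, and let $\hat z$ be the pre-activations of $\theta_k$ on $[t_k,t_{k+1})$. Dead neurons receive no updates, so $\tilde\theta$ is a $\delta$-flow with $\delta^2=O(\eta+\max|M_k|)$. Theorem (2.4) gives both estimates. It also shows that the stopping does not occur when $\delta$ is small. □

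For $\gamma>0$, smoothing the activation leads to the same limit. Indeed, if $\sigma$ is convolved with a probability density supported in $[-\beta,\beta]$, the resulting gradient flow is an $O(\sqrt\beta)$-flow.

### 3.2 The implicit bias is well defined

Let $y^*$ be the minimizer of $\mathcal L_\xi$ under (P1), and let $y^*=y$ under (P2). Call $\theta^*$ a *nondegenerate interpolator* if $N(\theta^*)=y^*$ and, for some $\kappa>0$,
$$|A(\theta^*,s)r|^2\ge\kappa|r|^2\qquad\text{for all }r\text{ and }s.$$
This inequality holds whenever the feature matrix $(\sigma(w_j^*\cdot x_i))_{i,j}$ has rank $n$, which is the rank assumption of [Robin, 2021].

**Theorem 3.2.** *Suppose all times are regular and the flow converges to a nondegenerate interpolator $\theta^*$. Then for small $\eta$, gradient descent converges to a point with predictions $y^*$, and $\sup_k|\theta_k-\theta(t_k)|\to0$ as $\eta\to0$.*

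*These hypotheses hold for almost every $\xi$ if $\gamma>0$, $p=1$, the initialization is balanced, and some $w_j$ starts outside the span of the inputs.*

*Proof.* Let $\tilde\theta$ interpolate the iterates linearly, and set $\rho(t)=|N(\tilde\theta(t))-y^*|+e^{-t/2}$. The residuals are $O(\rho)$. For fixed $\tau$, if $\tilde\theta(t)$ is near $\theta^*$ and $t$ is large, Grönwall's lemma shows that $\tilde\theta$ has speed $O(\rho(t))$ on $[t,t+\tau]$. We claim that for $\tau$ large and $\eta$ small, we then also have $\rho(t+\tau)\le\rho(t)/2$.

Otherwise, take counterexamples with $\eta\to0$, $t\to\infty$ and $\tilde\theta(t)\to\theta^*$. Along a subsequence, the functions
$$\frac{\tilde\theta(t+\cdot)-\tilde\theta(t)}{\rho(t)}\qquad\text{and}\qquad\frac{N(\tilde\theta(t+\cdot))-y^*}{\rho(t)}$$
converge uniformly on $[0,\tau]$ to limits $U$ and $E$. We may also assume that each $\tilde z_{ij}(t)/\rho(t)$ converges in $[-\infty,\infty]$, and that the slopes converge weakly to some $s$.

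Each $s_{ij}$ is a subgradient of $\sigma$ at the limiting rescaled pre-activation, and is the corresponding constant slope if that limit is infinite. The chain rule behind (2) therefore holds in the limit, and gives
$$\dot U=-A(\theta^*,s)HE,\qquad\dot E=A(\theta^*,s)^\top\dot U .$$
Here $H=\nabla^2\mathcal L_\xi(y^*)$ under (P1), and $H$ is the identity under (P2). Thus $\frac{\mathrm d}{\mathrm dt}E^\top HE\le-2\kappa|HE|^2$. For $\tau$ large, this forces $|E(\tau)|\le|E(0)|/4$, and also $e^{-\tau/2}\le1/4$. This contradicts the choice of counterexamples and proves the claim.

Fix a large $T$. As in the proof of Theorem (3.1), $\tilde\theta\to\theta$ uniformly on $[0,T]$. Iterating the claim shows that $\rho\to0$, and that $\tilde\theta$ moves by only $O(\rho(T))$ after $T$. In particular it stays where the claim applies. Letting $\eta\to0$ and then $T\to\infty$ proves the first assertion.

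For the second assertion, the inputs do not span $\mathbb R^d$, so they are linearly independent by general position. Let $w_j^\perp$ be the constant component of $w_j$ orthogonal to them. Since $b_j^2\ge|w_j^\perp|^2$, a standard bound for leaky activations (compare [Nguyen and Mondelli, 2020]) gives
$$|A(\theta,s)r|^2\ge\gamma^2\lambda_{\min}(G)\sum_j|w_j^\perp|^2\,|r|^2 .$$
By (2), the residuals decay exponentially. This uses strong convexity under (P1), and $\dot y=O(e^{-t})$ under (P2). Since $|\dot\theta|\le C|r||\theta|$, the flow converges, and its limit is a nondegenerate interpolator. Regularity follows from Theorem (3.1). □

## 4 Ablations and consistency

With fixed directions, the only non-differentiable event is the vanishing of an incoming weight. This is (S1), which the cone condition of [Robin, 2021] excludes. Its role as a source of non-uniqueness is also noted by [Boursier and Flammarion, 2025]. We now check that the other two events can cause branching that survives small perturbations.

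### 4.1 One output, inside the cone

Take $m=p=1$, $d=n=2$, labels $(1,1)$, and unit inputs with $x_1\cdot x_2=-(1+\gamma)/2$. Near a point with $b=z_1=0$ and $z_2>0$, the residuals are close to $(1,1)$ when $\varepsilon$ is small. There, $\dot b$ lies between two positive constants, and
$$\dot z_1=b\big(s_1r_1-\tfrac{1+\gamma}2r_2\big).$$
Off the kink, $\dot z_1$ has the sign of $bz_1$ and magnitude at least $c|b|$.

Start with $b=-\beta$ for a small $\beta>0$, and with $|z_1|$ at most a small multiple of $\beta^2$. Then $z_1$ reaches zero before $b$ does, and stays there while $b<0$. When $b$ reaches zero, the smooth equations with $s_1=1$ and with $s_1=\gamma$ both continue the flow, on opposite sides of the kink.

The norm of $w$ was arbitrary. So on every hyperboloid $|w|^2-b^2=\text{const}>0$, a nonempty open set of initializations branches, for every $\xi$. The equality in Theorem (3.1)(c) cannot be relaxed to $|b_j|\le|w_j|$.

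### 4.2 ReLU neurons active on a single sample

Take $\gamma=0$, $p=1$, $d=n=3$, and unit inputs with pairwise inner products $-1/3$. Use one balanced neuron with $b>0$, so small that the residuals are close to the labels. Start with $z_3>0$ and with $z_1,z_2$ slightly negative. For this example we let the labels move analytically in time, so that the residuals approximately go through three stages.

1. With $r=(-1,-1,-1)$, the neuron reaches the corner $z_1=z_2=0$ and slides along it.
2. Then $r_3$ becomes positive, and the neuron leaves the corner along a line parallel to $x_3$.
3. Then $r$ becomes $(2,2,-1)$, and the neuron returns to the corner along the same line.

At that moment, the slopes $(1,0,1)$ give $(\dot z_1,\dot z_2)=b\,(7/3,-1/3)$, and the slopes $(0,1,1)$ give the symmetric velocity. Both continue the flow. A small change of the residuals cannot prevent this, because it cannot move the neuron off its line. This is exactly the case in which the argument of Lemma (2.6) fails. We do not know such an example with constant labels.

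### 4.3 The role of the perturbation

Theorems (2.7) and (3.1) use the square loss only through analyticity and the boundedness of the residuals. Under (P1), they hold with the same proofs for the logistic and cross-entropy losses.

For the plain square loss, Theorem (2.4) and Lemma (2.5) still apply. Under the assumptions of Theorem (3.1), the flow is unique, and is the limit of both algorithms, until one of the coincidences (C0)–(C3) occurs. What remains unproved is that generic data alone avoid these coincidences. The data provide finitely many parameters, all of which act on the whole past of the trajectory, so Step 2 in the proof of Theorem (2.7) is not available.

## 5 Conclusion

After an arbitrarily small generic perturbation of the loss, the gradient flow of a two-layer network can branch in only three ways. For leaky activations, conservation laws exclude all three on the whole Lorentz cone when there are several outputs, and on its boundary when there is one. Training then has a single continuous-time limit, independent of the step-size schedule and the batch size. When this limit reaches a nondegenerate interpolator, it also determines the implicit bias of small-step gradient descent.

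Our constants depend on the trajectory, so the results give no estimate that is uniform in the width. The unperturbed loss and deeper networks remain open.

## A Technical lemmas

### A.1 General position

**Lemma A.1.** *Almost all inputs are in general position, also when their last coordinate is fixed to $1$.*

*Proof.* A minor $\det G_{SS'}$ of order at most $d$ is a polynomial in the inputs. Assign distinct basis vectors to the indices in $S\cap S'$. Assign one further list of basis vectors to $S\setminus S'$, and the same list to $S'\setminus S$. The minor then equals $\pm1$, so the polynomial is nonzero. It is homogeneous in each input, so it remains nonzero when the last coordinates are set to $1$. □

### A.2 Existence

**Lemma A.2.** *For every $\xi$, a flow exists on $\mathbb R_+$, and every flow has bounded residuals.*

*Proof.* The set of velocities allowed by (1) is nonempty, compact and convex, and is upper semicontinuous in $(t,\theta)$. Local solutions therefore exist [Filippov, 1988, §7]. When a neuron dies, we freeze it and restart with the others. This happens at most $m$ times.

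By (2), the loss is nonincreasing under (P1), and $\frac{\mathrm d}{\mathrm dt}\frac12|r|^2\le|r||\dot y|$ under (P2). In both cases $r$ is bounded. Hence $|\dot\theta|\le C|\theta|$, and solutions extend to all times. □

### A.3 Signs are constant just before a given time

Analyticity is a classical tool against accumulations of switching times, see for instance [Shen and Pang, 2005]. The argument below allows both convex and non-convex kinks.

**Lemma A.3.** *Let $\theta$ be a flow and $T>0$, with $w_j(T)\ne0$ for all $j$. Then every $z_{ij}$ has constant sign, possibly zero, on some interval $(T-\tau,T)$.*

*Proof.* Replace $t$ by $T-t$, so that we study small $t>0$. Let $\mathcal E$ be the set of pairs $e=(i,j)$ for which $z_e$ does not have a constant nonzero sign on any interval $(0,\tau)$. We must show that $z_e\equiv0$ near $0$ for all $e\in\mathcal E$.

Write $z_e=\mathbf x_e\cdot\theta$. For $e\in\mathcal E$ we have $z_e(0)=0$, so these vectors $\mathbf x_e$ are linearly independent. Decompose $\theta=u+v$, with $v$ in their span and $u$ orthogonal to it. Then $v(0)=0$. The slopes outside $\mathcal E$ are constant for small $t$, so
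$$\dot\theta=F(t,u)+\sum_{e\in\mathcal E}s_eF_e(t,u)\,\mathbf x_e+O(|v|)$$
for analytic functions $F$ and $F_e$.

Let $M(t)=\max_{[0,t]}|v|$. The equation for $u$ does not contain the slopes $s_e$. By Grönwall's lemma, $u$ differs by $O(M)$ from the analytic solution obtained by dropping the error term. Let $\Pi_t$ be the orthogonal projection onto $\{\mathbf x_e:e\in\mathcal E,\ z_e(t)=0\}^\perp$. Since $\dot v=\Pi_t\dot v$ almost everywhere, there are analytic functions $\lambda_e^\pm$ with
$$\dot v=\Pi_t\sum_{e\in\mathcal E:\,z_e\ne0}\lambda_e^{\operatorname{sign}z_e}(t)\,\mathbf x_e+O(M(t)). \tag{9}$$

Call $(e,\pm)$ *recurrent* if $\pm z_e>0$ at times arbitrarily close to $0$. Only recurrent pairs occur in (9) for small $t$. Suppose there is at least one, and let $q$ be the lowest order of vanishing at $0$ among their functions $\lambda_e^\pm$. If $q=\infty$, then (9) gives $M(t)\le CtM(t)$, so $v\equiv0$ near $0$, a contradiction. Thus $q$ is finite, and (9) gives $M=O(t^{q+1})$.

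Let $\ell_e^\pm$ be the coefficient of $t^q$ in $\lambda_e^\pm$ for recurrent pairs, and zero for the others. Define
$$g(v)=\sum_{e\in\mathcal E:\,z_e\neq0}\ell_e^{\operatorname{sign}z_e}z_e,\qquad\nu(t)=\Pi_t\sum_{e\in\mathcal E:\,z_e\ne0}\ell_e^{\operatorname{sign}z_e}\mathbf x_e .$$
The function $g$ is Lipschitz and positively homogeneous, and $\nu$ takes finitely many values. Almost everywhere,
$$\dot v=t^q\nu+O(t^{q+1}),\qquad\tfrac{\mathrm d}{\mathrm dt}g(v)=\nu\cdot\dot v .$$

Let $\mathcal O\subseteq(0,\tau)$ be the open set of times at which some term of $g(v)$ is nonzero. It accumulates at $0$ by the choice of $q$. Linear independence gives $\nu\ne0$ on $\mathcal O$, so $\frac{\mathrm d}{\mathrm dt}g(v)\ge ct^q$ there if $\tau$ is small. But $g(v)$ vanishes at $0$ and outside $\mathcal O$, so no component of $\mathcal O$ can end before $\tau$. Hence $\mathcal O=(0,\tau)$ and $g(v)\ge c't^{q+1}$.

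The curve $\zeta=v/t^{q+1}$ is therefore bounded, and bounded away from zero. It satisfies
$$t\dot\zeta=\nu-(q+1)\zeta+O(t),\qquad t\,\frac{\mathrm d}{\mathrm dt}\Big(g(\zeta)-\frac{q+1}2|\zeta|^2\Big)=|\nu-(q+1)\zeta|^2+O(t).$$
The second identity shows that the distance from $(q+1)\zeta$ to the finite set of values of $\nu$ is square integrable in $\log t$. By the first, this distance is Lipschitz in $\log t$. It thus tends to zero as $t\to0$, and by continuity $\zeta$ converges to a single point $\zeta^*\neq0$.

Since $\zeta^*$ lies in the span of the $\mathbf x_e$, some $e\in\mathcal E$ has $\mathbf x_e\cdot\zeta^*\ne0$. Then $z_e$ has a constant nonzero sign near $0$, which contradicts the definition of $\mathcal E$. So there is no recurrent pair, and $z_e\equiv0$ near $0$ for all $e\in\mathcal E$. □
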